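# A Classification of Trainable Inference Algorithms

Claude

*Autonomous unpublished manuscript*

## Abstract

Structured predictors are often trained through an approximate inference algorithm. Kulesza and Pereira showed that the perceptron can then fail even when weights with zero loss exist, and suggested that learners tailored to the inference algorithm might do better. We determine when any efficient learner can succeed, assuming P ≠ NP and two mild regularity conditions. First, a trainable algorithm that is exact on trees never returns a suboptimal labeling: like an LP relaxation, it either solves an instance or abstains. Second, a trainable algorithm that always returns a local optimum is exact. Third, an efficient algorithm that always returns a labeling and ignores the names of labels is trainable if and only if it is a pipeline, which labels fixed blocks of nodes in a fixed order by exact inference in a reweighted model. These results hold on every factor graph. For untrainable algorithms, reaching 3% training error is NP-hard even on a fixed graph and on data that can be fit perfectly with constant margin. For trainable algorithms, one black-box learner always works.

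## 1 Introduction

Exact inference in structured models is usually intractable, so predictions are made by message passing, local search, or the rounding of a relaxation. Learning must then find weights under which that particular procedure predicts well. Kulesza and Pereira [1] called a data set *algorithmically separable* when weights with zero loss exist. They proved that this condition, with a margin, suffices for the structured perceptron [2] under LP-relaxed inference. They also gave a four-node example showing that it does not suffice under loopy belief propagation (LBP).

Their example defeats one learner paired with one inference algorithm. As they noted, a slow grid search would succeed on it, and they proposed two remedies: learners tailored to a given inference algorithm, and inference algorithms that give better feedback. Both lead to the same question. For which inference algorithms does *some* efficient learner exist?

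We answer it by treating an inference algorithm as an essentially arbitrary map from potentials to labelings. We first show that it can be trained exactly when the potentials mapped to each labeling form a convex set. Our main results then show that very few algorithms have this property. Together with convexity, exactness on models with a single edge implies that every returned labeling is globally optimal. So does always returning a labeling that cannot be improved at a single node. A single wrong answer therefore makes LBP, rounded LP inference, or local search NP-hard to train.

We then classify all trainable algorithms that never abstain and treat label names symmetrically. They are the pipelines of exact inference, a family that includes independent classifiers, greedy decoding, and inference on a fixed spanning tree. Finally, we show under a cryptographic assumption that, for local search, the difficulty persists when the learner may output a different kind of predictor.

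## 2 Setting

Fix nodes $V=\{1,\dots,n\}$, label sets $\mathcal Y_i$ of finite sizes $q_i\ge2$, and a collection $F$ of nonempty subsets of $V$, called factors, that includes all singletons. A potential vector $\theta\in\mathbb R^N$ holds a table $\theta_\alpha$ for every factor. It scores a labeling $y\in\mathcal Y=\prod_i\mathcal Y_i$ by

$$S_\theta(y)=\sum_{\alpha\in F}\theta_\alpha(y_\alpha)=\theta\cdot\phi(y),$$

where $\phi(y)$ is the usual indicator vector. Tables with $|\alpha|\ge2$ are *interactions*, written collectively as $\theta_{\rm int}$. A *node vector* has $\theta_{\rm int}=0$. The node vector $u_y$ gives 1 to label $y_i$ at each node $i$, and 0 to other labels. All norms are maximum norms.

An *inference algorithm* is a map $\mathcal A:\mathbb R^N\to\mathcal Y\cup\{\bot\}$. The output $\bot$ is an abstention, such as a fractional LP solution, and $\mathcal A$ is *complete* if it never abstains. For each output $z$, let $R_z$ be the interior of $\mathcal A^{-1}(z)$ and let $C_z$ be the closure of $R_z$. The sets $C_y$ for $y\in\mathcal Y$ are the *regions* of $\mathcal A$.

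**Definition 1.** *An inference algorithm is* **regular** *if the following hold.*

- *(R1) Ties go to an adjacent output: $\theta\in C_{\mathcal A(\theta)}$ for all $\theta$.*
- *(R2) Overwhelming node evidence is followed: there is an integer $\kappa\ge1$ such that $\mathcal A(\theta)=y$ whenever $\theta_i(y_i)-\theta_i(b)\ge\kappa(1+\|\theta_{\rm int}\|)$ for all $i$ and all $b\ne y_i$.*

A procedure using a bounded number of arithmetic operations, comparisons, exponentials and logarithms is locally constant outside a nowhere dense set [3]. For such a procedure (R1) is only a tie-breaking convention. Condition (R2) holds, with $\kappa$ proportional to the maximum degree, for local search, for LP-relaxed inference with or without rounding, and for any fixed number of LBP iterations.

**All inference algorithms below are assumed regular.** We will repeatedly use that

$$R_z\cap C_{z'}=\emptyset\ \text{ for } z\ne z',\qquad R_z=\operatorname{int}C_z. \tag{1}$$

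The first statement holds because $R_z$ is open and disjoint from $R_{z'}$. For the second, if $\mathcal A$ returned $z'\neq z$ in the interior of $C_z$, then by (R1) $R_{z'}$ would meet $C_z$.

A training example is a labeling $y^k$ together with a rational affine map $\theta^k(w)=\theta^k_0+X^kw$ of the weights $w\in\mathbb R^d$. The matrix holds the features. The offset holds potentials that are not learned, like the edge potentials in the LBP example of [1].¹ The example is *correct* under $w$ if $\mathcal A(\theta^k(w))=y^k$.

**Definition 2.** *Data are* **algorithmically separable with margin $\gamma$** *by $w^*$ if, for every $k$, $\mathcal A$ returns $y^k$ on all potentials within distance $\gamma$ of $\theta^k(w^*)$. The algorithm $\mathcal A$ is* **trainable** *if some learner, given such data, $\gamma$, and a bound $B\ge\|w^*\|$, finds weights making every example correct in time polynomial in the input length, $B$ and $1/\gamma$.*

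The learner may be designed specifically for $\mathcal A$ and its graph.

## 3 Trainability

Trainability is determined by the shape of the regions.

**Theorem 1.** *(a) If all regions of $\mathcal A$ are convex, then a learner that uses $\mathcal A$ only as a black box solves the problem in Definition 2. Its time and number of calls are polynomial in the input length, $\log B$, $\log(1/\gamma)$ and $\log\kappa$, uniformly over graphs and algorithms.*

*(b) If some region is not convex, then there is a constant $\gamma>0$ for which it is NP-hard to distinguish data that are algorithmically separable with margin $\gamma$ by some $w^*\in\{0,1\}^d$ from data on which every $w\in\mathbb R^d$ errs on more than 3% of the examples.*

Thus, if P ≠ NP, a polynomial-time inference algorithm is trainable exactly when its regions are convex.

### 3.1 Learning with convex regions

If a closed convex set contains a ray with direction $g$, then translation by any nonnegative multiple of $g$ maps the set into itself, and likewise its interior. Such a $g$ is called a recession direction.

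**Claim 1.** *If $C_y$ is convex and $g$ is a node vector with each $g_i$ maximized at $y_i$, then $g$ is a recession direction of $C_y$.*

*Proof.* By (R2) and (R1), $\kappa u_y+tg\in C_y$ for all $t\ge0$. □

The learner minimizes the bonus that must be given to the correct labels before $\mathcal A$ will return them.

*Proof of Theorem 1(a).* Define

$$h_y(\theta)=\min\{t\ge-\gamma:\ \theta+tu_y\in C_y\}.$$

By (R2), $\theta+tu_y\in R_y$ for all $t\ge(\kappa+2)(1+\|\theta\|)$. By Claim 1, the admissible values of $t$ form the interval $[h_y(\theta),\infty)$. So $h_y$ is finite and its epigraph is convex.

If $t>h_y(\theta)$, then $\theta+tu_y$ lies strictly between a point of $C_y$ and an interior point, and $\mathcal A$ returns $y$ there by (1). If $-\gamma\le t<h_y(\theta)$, it does not return $y$, by (R1). Bisection therefore evaluates $h_y$ to any accuracy.

The function $H(w)=\max_k h_{y^k}(\theta^k(w))$ is convex, and $H(w^*)=-\gamma$. Given an oracle evaluating a finite convex function to any requested accuracy, one can find a point whose value is at most $\varepsilon$ above its minimum over a box, in oracle time polynomial in the description of the box and $\log(1/\varepsilon)$ [4, Theorem 4.3.13]. Taking $\varepsilon=\gamma/2$ gives $w$ with $H(w)<0$. Setting $t=0$ above shows that every example is correct. □

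### 3.2 Learning with a non-convex region

A gap in a region can force a weight to be nearly Boolean. We adapt this device from Bodirsky, Jonsson and von Oertzen [5]. We also use Håstad's theorem [6]: for every $\delta>0$, it is NP-hard to distinguish satisfiable formulas with three literals per clause from those in which at most a $7/8+\delta$ fraction of clauses can be satisfied.

*Proof of Theorem 1(b).* Let $C_y$ be non-convex. Since it is closed, it contains points $p,p'$ such that the open segment between them misses $C_y$. The compact set $\{p+t(p'-p):1/9\le t\le8/9\}$ has positive distance from $C_y$. We may therefore move $p$ and $p'$ to rational points of $R_y$ while keeping this set outside $C_y$. Also fix a labeling $y'$ that differs from $y$ at every node.

Given a formula, introduce a weight $w_j$ for each variable, and assign its two literals the values $w_j$ and $1-w_j$. For each clause create four examples, all labeled $y$. Three have potentials

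$$p+w_j(p'-p),$$

one for each variable in the clause. The fourth has potentials

$$3\kappa(2s-1)(u_y-u_{y'}),$$

where $s$ is the sum of the values of the clause's literals.

At a satisfying assignment $w^*\in\{0,1\}^d$ we have $s\in\{1,2,3\}$. Every example then lands on one of five fixed points of the open set $R_y$, which gives a constant margin.

Conversely, take any $w$ and round it at $1/2$. Suppose the rounded assignment violates a clause whose first three examples are correct. Its three weights lie outside $[1/9,8/9]$ by (R1), so each literal has value below $1/9$, and $s<1/3$. By (R2) the fourth example receives $y'$. Each violated clause thus causes an error among its four examples. With $\delta=1/250$, the error rate in the unsatisfiable case is at least $(1/8-\delta)/4>0.03$. □

The reduction uses one weight per variable. Under the exponential time hypothesis, fitting these data therefore cannot be done in time $2^{o(d)}$, while grid search takes time $2^{O(d)}$.

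## 4 Local accuracy and exactness

Approximate inference methods are usually designed to be right in some local sense. We show that two such guarantees become global once the regions are convex.

### 4.1 Inference that is exact on trees

We need much less than exactness on trees. Say that $\mathcal A$ is *exact on single factors* if it returns the maximizer of $S_\theta$ whenever that maximizer is unique and at most one interaction table is nonzero.

The standard LP relaxation [7] maximizes $\theta\cdot\mu$ over collections of probability tables $\mu_\alpha$ whose single-node marginals agree with the tables $\mu_i$.

**Theorem 2.** *Suppose that $\mathcal A$ is exact on single factors and has convex regions.*

*(a) Every labeling returned by $\mathcal A$ maximizes $S_\theta$.*

*(b) If $\phi(y)$ is the unique optimum of the LP relaxation, then $\mathcal A$ returns $y$.*

*Proof.* Let $K_y$ be the set of $\theta$ that have at most one nonzero interaction and for which $y$ is optimal. For $\theta\in K_y$ and $\varepsilon>0$ we have $\mathcal A(\theta+\varepsilon u_y)=y$. Hence $K_y\subseteq C_y$, and in particular $0\in C_y$.

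Any vector $v$ with $v\cdot\theta\ge0$ on $K_y$ satisfies

$$v_\alpha(a)\le0\ \ (a\ne y_\alpha),\qquad \sum_a v_\alpha(a)=0,\qquad \sum_{a:\,a_i=b}v_\alpha(a)=v_i(b)\ \ (i\in\alpha). \tag{2}$$

For the first condition, test $v$ on the potential whose only nonzero entry is $\theta_\alpha(a)=-1$. For the second, use a constant table of either sign. For the third, put $\pm1$ on the entries of $\theta_\alpha$ with $a_i=b$ and $\mp1$ on $\theta_i(b)$, so that every labeling scores zero.

(a) Let $y'\ne y$ and $D=\{i:y_i\ne y_i'\}$. Suppose first that $D$ is connected, where two nodes are adjacent if they share a factor. The convex sets $C_y$ and $C_{y'}$ have disjoint nonempty interiors and both contain 0. So some $v\ne0$ has $v\cdot\theta\ge0$ on $C_y$ and $v\cdot\theta\le0$ on $C_{y'}$.

Apply (2) to $(v,y)$ and to $(-v,y')$. The first condition makes $v_\alpha$ vanish outside $\{y_\alpha,y'_\alpha\}$. With the second, it gives

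$$v_\alpha=\lambda_\alpha\big(\phi_\alpha(y)-\phi_\alpha(y')\big),\qquad\lambda_\alpha\ge0.$$

The third gives $\lambda_\alpha=\lambda_i$ for $i\in\alpha\cap D$. By connectivity, $v$ is a positive multiple of $\phi(y)-\phi(y')$. Hence $S_\theta(y)\ge S_\theta(y')$ throughout $C_y$.

For general $D$, no factor meets two of its connected components. The difference $S_\theta(y')-S_\theta(y)$ is therefore the sum of the differences obtained by changing one component at a time, and each is nonpositive on $C_y$. Now (a) follows from (R1).

(b) The closed convex hull $L$ of $K_y$ is a cone contained in $C_y$. If $\theta\notin L$, some $v$ is nonnegative on $L$ and has $v\cdot\theta<0$. By (2), $\phi(y)-\varepsilon v$ is feasible for the LP when $\varepsilon>0$ is small, and it scores higher than $\phi(y)$. So $\theta\in C_y$ whenever $\phi(y)$ is LP-optimal. A unique optimum remains optimal near $\theta$, so in that case $\theta\in\operatorname{int}C_y=R_y$. □

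### 4.2 Local search

Say that $\mathcal A$ is *locally optimal* if it is complete and no change to a single label of $\mathcal A(\theta)$ increases $S_\theta$.

**Theorem 3.** *A locally optimal algorithm with convex regions always returns a maximizer of $S_\theta$.*

We prove a more general statement, which is also needed in Section 5. A *box* is a nonempty product set $Q=\prod_iQ_i\subseteq\mathcal Y$. Let $g_Q$ be the node vector whose $i$th table is the indicator of $Q_i$.

**Claim 2.** *Let $\mathcal A$ be complete with convex regions. For every $\theta$ and every box $Q$, $\mathcal A(\theta+Mg_Q)\in Q$ for all sufficiently large $M$.*

*Proof.* Otherwise some $z\notin Q$ is returned for arbitrarily large $M$, so $g_Q$ is a recession direction of $C_z$. Choose $i$ with $z_i\notin Q_i$, and obtain $z'$ from $z$ by replacing $z_i$ with a label in $Q_i$. By Claim 1, $u_z+u_{z'}$ is also a recession direction of $C_z$.

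A ray from $R_z$ in direction $g_Q+u_z+u_{z'}$ therefore stays in $R_z$. But this direction strictly prefers $z'$ at every node, so by (R2) the output along the ray is eventually $z'$. □

**Claim 3.** *Let $\mathcal A$ be complete with convex regions. Let $U\subseteq V$ and $c_i>0$ for $i\in U$. Let $\Psi_\theta(y)$ be continuous in $\theta$ and satisfy*

$$\Psi_{\theta+g}(y)=\Psi_\theta(y)+\sum_{i\in U}c_i\,g_i(y_i)\quad\text{for all node vectors } g.$$

*Suppose that, for every $\theta$, changing a single label of $\mathcal A(\theta)$ within $U$ cannot increase $\Psi_\theta$. Then changing any number of its labels within $U$ cannot increase $\Psi_\theta$.*

*Proof.* Call $(\theta,y')$ a *failure* if $y'$ agrees with $y=\mathcal A(\theta)$ outside $U$ and $\Psi_\theta(y')>\Psi_\theta(y)$. If failures exist, choose one minimizing the Hamming distance $k$ between $y$ and $y'$, over all $\theta$. Then $k\ge2$. By (R1) and continuity we may assume $\theta\in R_y$.

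Let $Q=\prod_i\{y_i,y_i'\}$ and $Z=Q\setminus\{y,y'\}$. Each $z\in Z$ is at distance less than $k$ from both $y$ and $y'$. By minimality, $\Psi_\theta(z)\le\Psi_\theta(y)$.

Choose two nodes $i,j$ at which $y$ and $y'$ differ. Let $g$ be the node vector whose only nonzero entries are $g_i(y_i')=1/c_i$ and $g_j(y_j')=-1/c_j$. Adding $tg$ to $\theta$ leaves the $\Psi$-values of $y$ and $y'$ unchanged. It adds $t$ to the value of some member of $Z$, and $-t$ to that of another. So the continuous function

$$m(t)=\max_{z\in Z}\Psi_{\theta+tg}(z)$$

has $m(0)\le\Psi_\theta(y)$ and tends to infinity in both directions. Hence there are $t_-<0<t_+$ with

$$\Psi_\theta(y)<m(t_\pm)<\Psi_\theta(y'). \tag{3}$$

By Claim 2, for large $M$ the outputs at both points $\theta+t_\pm g+Mg_Q$ lie in $Q$. Adding $Mg_Q$ does not affect comparisons within $Q$. So by (3), at both points $y$ is beaten by a member of $Z$, and every member of $Z$ is beaten by $y'$. Returning anything but $y'$ would be a failure at distance less than $k$.

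Both points thus lie in $C_{y'}$, and by convexity so does $\theta+Mg_Q$. But $\theta+Mg_Q\in R_y$ by Claim 1, contradicting (1). □

Theorem 3 is the case $U=V$, $\Psi=S$, $c_i=1$.

### 4.3 Discussion

Max-product LBP with any fixed positive number of iterations is exact on single factors. By Theorems 1 and 2, it is NP-hard to train on every graph where it can return a suboptimal labeling. With sufficiently many iterations, this includes the four-node graph of [1]. The failure observed there cannot be repaired in general by any efficient learner.

Theorem 2 is also a converse to the positive result of [1]. The regions of LP-relaxed inference are normal cones of a polytope, so it is trainable. The theorem says that every trainable algorithm exact on trees behaves the same way: it is at least as tight as the LP, and it abstains whenever it does not solve the instance. Replacing the abstentions by a rounding rule destroys trainability unless the rule is always optimal.

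Theorem 3 applies to iterated conditional modes run to convergence, with any deterministic initialization and schedule. More generally, it applies to any method that finishes by climbing to a local optimum.

## 5 Pipelines

Some inexact algorithms are trainable, greedy decoding among them. We now find all that are complete and do not depend on what the labels are called.

A *renaming* $\pi$ consists of a permutation of $\mathcal Y_i$ for each node. It acts on labelings, and it acts on potentials by permuting table entries.

**Definition 3.** *An algorithm is* **neutral** *if $\pi R_y=R_{\pi y}$ for every renaming $\pi$ and labeling $y$.*

A neutral algorithm may treat different nodes differently, and may use label names to break ties.

To state the result, we split each table into its analysis-of-variance components. A *term* is a pair $e=(\alpha,T)$ with $\emptyset\ne T\subseteq\alpha\in F$, and we write $i\in e$ for $i\in T$. Its value is

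$$\tilde\theta_e(y)=\sum_a\theta_\alpha(a)\prod_{j\in T}\Big(\mathbb I(a_j=y_j)-\frac1{q_j}\Big)\prod_{j\in\alpha\setminus T}\frac1{q_j}. \tag{4}$$

This depends only on $y_T$, and the terms of $\alpha$ sum to $\theta_\alpha(y_\alpha)$ minus the mean of the table. We abbreviate the *node term* $(\{i\},\{i\})$ by $i$.

**Definition 4.** *A complete algorithm is a* **pipeline** *if there are an ordered partition $V_1,\dots,V_r$ of $V$ and real numbers $c_e$, positive on node terms, with the following property. Let $E_t$ be the set of terms that contain a node of $V_t$ and no node of a later block. For all $\theta$ and $t$, the output maximizes*

$$\Psi^t_\theta(y)=\sum_{e\in E_t}c_e\tilde\theta_e(y)$$

*over the labels of $V_t$, with the labels of earlier blocks held fixed.*

One block with unit coefficients gives exact inference. Setting coefficients to zero gives inference on a fixed subgraph, including independent classification. Greedy left-to-right decoding is a pipeline with singleton blocks.

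**Theorem 4.** *A complete neutral algorithm has convex regions if and only if it is a pipeline. Hence, if P ≠ NP, a complete neutral polynomial-time algorithm is trainable if and only if it is a pipeline.*

### 5.1 Recovering the pipeline

Let $\mathcal A$ be complete and neutral, with convex regions. We first show that its output is always an equilibrium of a game among the nodes. The existence of equilibria then forces groups of nodes to share an objective, as in a weighted potential game [8]. Claim 3 will show that each group maximizes its objective exactly.

**Claim 4.** *For each node $i$ there are numbers $\beta_{i,e}$, indexed by the terms containing $i$ and with $\beta_{i,i}=1$, such that for every $\theta$, changing only the $i$th label of $\mathcal A(\theta)$ cannot increase*

$$P_i(\theta,y)=\sum_{e\ni i}\beta_{i,e}\tilde\theta_e(y).$$

*Proof.* Fix $y,y'$ differing only at $i$. Take an affine function $f$ that is positive on $R_y$ and negative on $R_{y'}$, which exists because these sets are open, convex and disjoint. Let $\Gamma$ be the group of renamings fixing both labelings, and let $\tau$ exchange $y_i$ and $y_i'$. Then $\tau$ commutes with $\Gamma$. The function

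$$\bar f(\theta)=\sum_{\pi\in\Gamma}\big[f(\pi\theta)-f(\pi\tau\theta)\big]$$

is linear, is invariant under $\Gamma$, and changes sign under $\tau$. By neutrality it is positive on $R_y$.

Write $\bar f(\theta)=v\cdot\theta$. The sign change implies that $v_\alpha=0$ if $i\notin\alpha$, and that otherwise

$$v_\alpha(a)=\big(\mathbb I(a_i=y_i)-\mathbb I(a_i=y_i')\big)\,v_\alpha'(a_{\alpha\setminus i}).$$

By invariance, $v'_\alpha$ depends only on the indicators $\mathbb I(a_j=y_j)$. It is therefore a linear combination of products in which each $j\in\alpha\setminus i$ contributes either $1/q_j$ or $\mathbb I(a_j=y_j)-1/q_j$. Comparing with (4),

$$\bar f(\theta)=\sum_{e\ni i}\beta_{i,e}\big(\tilde\theta_e(y)-\tilde\theta_e(y')\big)$$

for some coefficients. Evaluating at $2\kappa u_y\in R_y$ gives $\beta_{i,i}>0$, and we rescale to make it 1.

Thus $P_i(\theta,y)\ge P_i(\theta,y')$ on $C_y$. Renamings act transitively on ordered pairs of labelings that differ only at $i$, and $P_i(\pi\theta,\pi y)=P_i(\theta,y)$. So the same coefficients work for all such pairs. □

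Draw an arc $i\to j$, for $i\ne j$, if $\beta_{i,e}\ne0$ for some term $e$ containing both nodes.

**Claim 5.** *There are numbers $c_i>0$ such that $c_i\beta_{i,e}=c_j\beta_{j,e}$ whenever $i,j\in e$ lie in the same strongly connected component.*

*Proof.* We begin with a family of test models. Name two labels at each node $+1$ and $-1$. Let $\sigma_j$ take those values on them and vanish on the other labels. Given real numbers $\xi_e$ for the terms with at least two nodes, set

$$\theta_\alpha(a)=\sum_{T\subseteq\alpha,\ |T|\ge2}\xi_{(\alpha,T)}\prod_{j\in T}\sigma_j(a_j).$$

Each $\sigma_j$ sums to zero. So (4) gives $\tilde\theta_e(y)=\xi_e\prod_{j\in e}\sigma_j(y_j)$ for these terms, and zero for all others.

Given $W\subseteq V$, use Claim 2 to confine the nodes of $W$ to $\{\pm1\}$ and all other nodes to $+1$. The added node potentials do not distinguish $+1$ from $-1$ within $W$. By Claim 4, for every $\xi$ and $W$ there is then a sign vector $y$, equal to $+1$ outside $W$, with

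$$\sum_{e\ni i}\beta_{i,e}\,\xi_e\prod_{j\in e}y_j\ \ge\ 0\qquad\text{for all } i\in W, \tag{5}$$

where $\xi_e=0$ for terms with one node.

*Pairs.* Let $i\to j$. Take $W=\{i,j\}$, with $\xi$ supported on terms containing both nodes. By (5), the linear forms $\sum_e\beta_{i,e}\xi_e$ and $\sum_e\beta_{j,e}\xi_e$ never have strictly opposite signs. The first is not identically zero, so there is a unique $\rho_{ij}\ge0$ with

$$\beta_{j,e}=\rho_{ij}\,\beta_{i,e}\qquad\text{for all } e\ni i,j. \tag{6}$$

The reverse arc exists exactly when $\rho_{ij}>0$, and then $\rho_{ji}=1/\rho_{ij}$.

*Cycles.* Define the *gain* of a directed cycle as the product of $\rho$ over its arcs. Suppose some simple cycle has gain below 1, and choose a shortest one. Number its nodes $1\to2\to\dots\to k\to1$, with indices modulo $k$. Cycles of length two have gain 1, so $k\ge3$.

No arc joins nonconsecutive nodes of this cycle. Such a chord would form a shorter cycle with one part of the original. That cycle has gain at least 1, so the chord has positive $\rho$ and can be reversed. The reversed chord forms a shorter cycle with the other part, again with gain at least 1. These two gains multiply to the original gain, a contradiction.

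For each $t$ choose a term $e_t\ni t,t+1$ with $\beta_{t,e_t}\ne0$. We check that $e_t$ contains no third node of the cycle. Since there are no chords, a third node could only be $t-1$. In that case (6) gives $\beta_{t-1,e_t}\ne0$, and hence an arc $t-1\to t+1$. This is a chord unless $k=3$. If $k=3$, then $e_t$ contains the whole cycle, and applying (6) around it shows that the gain is 1.

Since the gain is below 1, we can choose $\rho_t'>\rho_{t,t+1}$ with $\prod_t\rho_t'=1$. Choose nonzero numbers $J_t$, exactly one of them negative, with $|J_{t+1}|=\rho_t'|J_t|$. Set $\xi_{e_t}=J_t/\beta_{t,e_t}$, set all other $\xi_e$ to zero, and let $W$ be the cycle. Then (5) reads

$$J_t\,y_ty_{t+1}+\rho_{t-1,t}\,J_{t-1}\,y_{t-1}y_t\ge0\qquad\text{for all } t.$$

The first summand is strictly larger in magnitude, so $y_ty_{t+1}=\operatorname{sign}J_t$. Multiplying over $t$ gives $1=-1$.

Every simple cycle therefore has gain at least 1. In particular, every arc inside a strongly connected component is reversible. Reversing cycles shows that every simple cycle has gain exactly 1, and hence so does every closed walk. In each component we can thus fix $c=1$ at one node and extend consistently along arcs by $c_j=c_i/\rho_{ij}$. The required identity follows from (6) if an arc joins $i$ and $j$. Otherwise both sides are zero. □

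*Proof of Theorem 4.* Suppose the regions are convex. Let $V_1,\dots,V_r$ be the strongly connected components, ordered so that no arc leads to a later component. For $e\in E_t$, put $c_e=c_i\beta_{i,e}$ for any $i\in V_t$ belonging to $e$. This is well defined by Claim 5, and positive on node terms.

If $i\in V_t$ and a term $e\ni i$ contains a node of a later block, then $\beta_{i,e}=0$. So the part of $\Psi^t_\theta$ that involves node $i$ is exactly $c_iP_i$. By Claim 4, no single change within $V_t$ improves $\Psi^t_\theta$ at the output.

Replace each node term in $\Psi^t_\theta$ by the uncentered value $\theta_i(y_i)$. This changes no comparison between labelings, and Claim 3 now applies with $U=V_t$. Hence $\mathcal A$ is a pipeline.

Conversely, let $\mathcal A$ be a pipeline. For fixed $y$, the maximality conditions in Definition 4 are finitely many homogeneous linear inequalities in $\theta$. They hold on $\mathcal A^{-1}(y)$. Where all are strict, the output is $y$, by induction over the blocks. They are all strict at $u_y$, so the strict solutions are dense in the cone they define. That cone is therefore $C_y$. □

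The regions of a pipeline are cones, so Theorem 4 rules out neutral methods whose answers depend on the scale of the potentials. Consider choosing each label to maximize its exact marginal probability. On one binary edge with unnormalized probabilities $6,1,4,4$ for $00,01,10,11$, this rule returns $10$. When $\theta$ is multiplied by a large constant it returns $00$. Marginal decoding, and with it sum-product LBP, is thus NP-hard to train already on two nodes.

### 5.2 Approximation guarantees

Consider pairwise models on the complete graph with labels $\pm1$. An *Ising instance* has $\theta_i(y_i)=h_iy_i$ and $\theta_{ij}(y_i,y_j)=J_{ij}y_iy_j$. The *value* of a labeling is the total weight of the preferences it satisfies,

$$\sum_i\max(h_iy_i,0)+\sum_{i<j}\max(J_{ij}y_iy_j,0).$$

Greedy decoding attains half the optimal value, and semidefinite programming attains the ratio 0.878 [9]. An efficient neutral algorithm that is trainable can do essentially no better than greedy decoding.

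**Corollary 1.** *Let $\mathcal A_n$, $n\ge2$, be complete neutral algorithms for these models, all computed on rational inputs by one polynomial-time procedure. If every $\mathcal A_n$ is trainable and attains ratio $1/2+2^{-n}$ on Ising instances, then P = NP.*

*Proof.* By Theorem 1(b) we may assume that all regions are convex. Put $\varepsilon=2^{-n}$, and write $b_{ij}$ for $\beta_{i,e}$ with $e=(\{i,j\},\{i,j\})$. By Claim 4, the output on an Ising instance satisfies

$$y_i\Big(h_i+\sum_{j\ne i}b_{ij}J_{ij}y_j\Big)\ge0\qquad\text{for all } i. \tag{7}$$

Consider instances in which only $(h_i,h_j,J_{ij})$ can be nonzero. On $(0,0,1)$ the guarantee forces $y_i=y_j$, so $b_{ij}\ge0$. If $b_{ij}<\varepsilon$, then on $(\varepsilon,-1,1)$ inequality (7) forces $y_i=1$. If $b_{ij}>1/\varepsilon$, then on $(1,-1,\varepsilon)$ it forces $y_i=y_j$. In either case the value is $1+\varepsilon$ against an optimum of 2, violating the guarantee.

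Hence $\varepsilon\le b_{ij}\le1/\varepsilon$ for all $i\ne j$. The pipeline constructed above therefore has one block. Normalizing $c_1=1$, its coefficients are $c_i=b_{1i}/b_{i1}$ for $i\neq1$, and $c_{ij}=c_ib_{ij}>0$.

On the instance $(-t,2/\varepsilon,1)$, inequality (7) forces $y_j=1$ and $y_i(b_{ij}-t)\ge0$. Bisection on $t$ thus estimates each $b_{ij}$. In polynomial time we obtain rationals $\hat c_{ij}$ with $|c_{ij}/\hat c_{ij}-1|<1/n^2$.

Given any graph on $n$ nodes, run $\mathcal A_n$ with $J_{ij}=-1/\hat c_{ij}$ on its edges and all other potentials zero. The output is a maximum cut for edge weights $c_{ij}/\hat c_{ij}$. The weight of each cut differs from its size by less than $1/2$, so the output solves unweighted Max-Cut. □

## 6 Learning with a different predictor

So far, as in [1], the learner has had to supply weights for $\mathcal A$ itself. For local search on growing graphs, dropping this requirement does not help. Assume a family of trapdoor permutations $f$ of $\{0,1\}^k$: each is easy to evaluate and easy to invert with a secret key, but no randomized polynomial-time algorithm inverts it with non-negligible probability without the key. We use the method of Kearns and Valiant [10]. The additional step is to erase the key from the labeling, which the learner sees in full.

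**Theorem 5.** *If trapdoor permutations exist, there are polynomial-size binary models, with factors of at most five nodes, and data distributions with the following properties. Under some $w^*\in\{0,1\}^d$, every locally optimal algorithm separates the data with inverse-polynomial margin, and local search reaches the correct labeling in polynomially many moves. Yet no polynomial-time learner, using any polynomial-time predictor, labels a fresh example correctly with non-negligible probability.*

*Proof.* Let $w^*$ be the secret key of $f$, and let the input be $x=f(s)$ for uniform $s$. Take a circuit of fan-in two that computes $s$ from a key $w$ and $x$, and then computes $f(s)$ from $s$ alone. Introduce a binary node for each wire, $z_1,\dots,z_m$, in topological order. The wires holding $s$ or computing $f(s)$ are *public*, and the rest are *private*.

Let $v_j(z)$ indicate that wire $j$ disagrees with its gate or input bit. For a key wire, $v_j=w_j+z_j-2w_jz_j$, which is affine in $w$. Let $K(z)$ count the violated gates in the computation of $f(s)$, plus the output bits that differ from $x$. Add binary nodes $b_1,\dots,b_m$ and $\ell$, and use the score

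$$\ell\Big[6m^2(1-2K)-\sum_{j\text{ private}}z_j-\sum_jb_j\Big]+(1-\ell)\sum_jb_j\Big(2-v_j-3\sum_{i<j}v_i\Big).$$

Consider a local optimum under $w^*$. The coefficient $6m^2$ exceeds all other contributions, so $\ell=1$ exactly when $K=0$.

Suppose $\ell=0$. Then $b_j=1$ exactly when no earlier wire is violated. If any wire were violated, flipping the first such wire would gain 1. So none is violated, and $K=0$, a contradiction.

Hence $\ell=1$ and $K=0$. The public wires hold $s=f^{-1}(x)$ and the computation of $f(s)$, and all private wires and all $b_j$ are zero. This unique local optimum is the label. Scores are polynomially bounded integers, so local search reaches it in polynomially many moves. Perturbing potentials by at most $1/(3|F|)$ preserves every improving move, which gives the margin.

Anyone who knows $f$ can generate labeled examples by drawing $s$. A correct prediction on a fresh $x$ reveals $f^{-1}(x)$, so a successful learner would invert $f$. □

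## 7 Related work

Following Kulesza and Pereira [1], Finley and Joachims [11] found that relaxations have theoretical and empirical advantages in training over methods that search among valid labelings. Martins et al. [12] gave conditions for algorithmic separability under LP relaxations, and Meshi et al. [13] studied why trained relaxations tend to be tight. Theorem 2 shows that, among methods exact on trees, behaving like a relaxation is necessary for trainability.

Early updates [14], learning as search optimization [15] and violation-fixing updates [16] adapt the perceptron to inexact search. Guarantees of this kind assume that some weights rank correct partial labelings above their competitors. That is a convex condition, and in general it differs from algorithmic separability.

The closest hardness results are those of Xu, Fern and Yoon [17], who identify tractable and NP-hard cases of finding consistent weights for beam search. Our results apply to all regular inference algorithms, without reference to how they are implemented. Sontag et al. [18] discuss the intractability of learning with exact inference on general graphs. In Theorem 1(b) the graph is fixed, so the hardness comes from the approximation alone.

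Theorem 1 combines known tools. Its hardness half follows Bodirsky et al. [5], who proved that adding a suitably non-convex semi-algebraic relation to linear programming makes feasibility NP-hard. Our main contribution is the description in Theorems 2–4 of what convexity implies for inference.

Those theorems have relatives in social choice, where convexity appears as the axiom of consistency, or reinforcement. Young [19] used it with neutrality to characterize scoring rules, and the idea of symmetrizing separating hyperplanes in Claim 4 comes from that line of work. Young and Levenglick [20] characterized the Kemeny rule by adding a Condorcet condition, which plays a role like that of local optimality in Theorem 3. Nehring and Pivato [21] characterize the median rule in judgment aggregation using reinforcement, continuity and a supermajority efficiency axiom. Theorems 2 and 3 assume no symmetry, and Theorem 4 assumes no accuracy beyond (R2).

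## 8 Conclusion

Whether an inference algorithm has an efficient compatible learner depends only on the convexity of its regions. Among algorithms exact on trees, this leaves only those that solve an instance or abstain. Among locally optimal algorithms it leaves only exact inference, and among complete neutral algorithms it leaves exactly the pipelines. For the other algorithms in these classes, tailoring the learner cannot make algorithmic separability sufficient.

These are worst-case results for deterministic algorithms with unrestricted potential tables, and the margin in Theorem 1(b) depends on the algorithm. They leave room for guarantees under distributional assumptions, or under margins large enough to absorb the approximation error. It remains open whether Corollary 1 holds without neutrality, and how far Theorem 5 extends beyond local search.

## Footnotes

¹ If $\mathcal A$ is invariant under positive scaling, exact fitting remains NP-hard without offsets. In the reduction of Section 3.2, multiply all offsets by a new weight $w_0$. Then force $w_0>0$ by adding the example $w_0(u_y-u_{y'})$ labeled $y$ and the example $w_0(u_{y'}-u_y)$ labeled $y'$.
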